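# The Sample Complexity of Adaptively Composed Learning in Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization solves many learning problems on the same data, each chosen after seeing the models trained before it. Existing guarantees for such reuse need every step to be stable, private or briefly described. This paper assumes only that each problem is learnable on its own, and determines the sample complexity of the whole sequence up to subpolynomial factors.

Suppose an example has $B$ bits and each of $T$ adaptively chosen problems can be learned to excess risk $\epsilon$ from $b$ examples. For fixed $\alpha>\epsilon$ with $\alpha/\epsilon$ not an integer, solving all of them to excess risk $\alpha$ takes $b\min\{T,B^{1/\lfloor\alpha/\epsilon\rfloor}\}$ examples in the worst case. If each problem is learnable at rate $\sqrt{v/m}$, the entire sequence is learnable at rate $\sqrt{(v+\log T)/m}\,(mB)^{o(1)}$. Consequently, any bilevel algorithm can be run so that it has nearly the generalization guarantee of cross-validation, for any hyperparameter space. The results are information-theoretic.

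## 1 Introduction

Hyperparameter optimization (HO) is usually posed as a bilevel program. The inner level trains a model for a given hyperparameter, and the outer level changes the hyperparameter according to how that model performs. Both levels return to the same data many times.

Bao et al. [1] studied the overfitting that this causes. Cross-validation (CV) fixes its $T$ candidates in advance and has a generalization gap of $\mathcal O(\sqrt{\log T/m})$ on $m$ validation examples. Unrolled differentiation (UD) searches adaptively and can handle far more hyperparameters. Their bound for UD, however, grows polynomially in $T$ and exponentially in the number $K$ of inner steps.

The difficulty is not specific to gradients. In architecture growing, layerwise training and alternating feature learning, a step returns a trained model, and that model defines the next problem. Such a model may contain whole training examples, so no general bound on its information or privacy loss is available. The general remedy is fresh data for each step, which multiplies the sample size by $T$. This paper answers two questions:

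- *How many examples does an adaptive sequence of learning problems need, if each problem alone needs $b$?*
- *Can an adaptive HO algorithm have the guarantee of CV, in both levels?*

Our first main contribution is a pair of matching bounds. Suppose each step can be learned to excess risk $\epsilon$ from $b$ examples of $B$ bits, and we ask for excess risk $\alpha$ in all steps. Under the conditions of Corollary 1,

$$
\text{Examples needed for } T \text{ adaptive steps}= b\cdot\min\left\{T,\;B^{1/\lfloor\alpha/\epsilon\rfloor}\right\}\cdot B^{o(1)}. \tag{1}
$$

For $\alpha<2\epsilon$, fresh data for each step is essentially optimal until $T$ reaches $B$. Each further $\epsilon$ of tolerance lowers the exponent of $B$, from $1$ to $1/2$, $1/3$, and so on.

Our second main contribution shows that the cost of adaptivity nearly disappears when each problem has a learning rate $\sqrt{v/m}$:

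$$
\text{Largest excess risk among the } T \text{ steps}\lesssim \sqrt{\frac{v+\log T}{m}}\,(mB)^{o(1)}, \tag{2}
$$

where $\lesssim$ denotes a bound in expectation. No convexity, smoothness or uniform convergence is assumed.

Our third main contribution applies this to bilevel programming. We replace the data by a synthetic distribution and run the HO algorithm on it. Validation risks, inner excess risks and hypergradients then all transfer to the true distribution. The bound on the generalization gap is independent of $K$, the learning rates and the number of hyperparameters.

The map from data to the synthetic distribution may depend on the code of the HO algorithm, and it is not computationally efficient. Our results describe what the data can support. They do not say that UD on the raw validation set avoids overfitting.

## 2 Problem Formulation

Let $Z$ be a finite data space and let $B\ge\max\{1,\ln|Z|\}$. For a distribution $D$ on $Z$, write $Df=\mathbb E_{z\sim D}f(z)$.

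A *learning problem* $\mathcal H$ is a nonempty set of hypotheses, each with a loss $\ell(h,\cdot):Z\to[0,1]$. The expected risk is $R(h,D)=D\ell(h,\cdot)$, and $R^*(\mathcal H,D)=\inf_{h\in\mathcal H}R(h,D)$. The minimax excess risk with $b$ examples is

$$
\epsilon_b(\mathcal H)=\inf_{\mathbf L}\sup_D\ \mathbb E_{S\sim D^b}\big[R(\mathbf L(S),D)-R^*(\mathcal H,D)\big],
$$

where $\mathbf L$ ranges over randomized maps from $Z^b$ to $\mathcal H$. Put $v(\mathcal H)=\sup_b b\,\epsilon_b(\mathcal H)^2$, so that $\epsilon_b(\mathcal H)\le\sqrt{v(\mathcal H)/b}$. For binary classification, $v$ is at most a constant times the VC dimension. For convex $1$-Lipschitz losses on a Euclidean unit ball, $v=\mathcal O(1)$ in every dimension.

A *pipeline* with $T$ steps is a rule that assigns a problem $\mathcal H_t$ to each history $h_1,\dots,h_{t-1}$. A *run* is a sequence with $h_t\in\mathcal H_t$ for all $t$. Typical steps in HO are the following.

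- **Inner training.** The hyperparameter $\lambda$ is fixed, and $\mathcal H_\lambda$ consists of the parameters $\theta$ with the training loss $\varphi(\lambda,\theta,\cdot)$. Here $\lambda$ may include previously trained features.
- **Outer search.** The problem is to optimize the validation loss over a block of hyperparameters, or over a neighbourhood of the current architecture.
- **Hypergradient step.** The problem is to minimize the linearized validation loss over a ball.

To allow different training and validation distributions, take $Z=Z^{tr}\times Z^{val}$ and pair the examples.

An *implementation* with $m$ examples is a randomized map from $Z^m$ to runs. It has *error* $\alpha$ if, for every $D$,

$$
\mathbb E\max_{t\le T}\big[R(h_t,D)-R^*(\mathcal H_t,D)\big]\le\alpha .
$$

It may know the pipeline, but it does not know $D$. Let $m^*_{\epsilon,\alpha}(b,T,B)$ be the least $m$ that achieves error $\alpha$ for every $T$-step pipeline with $\ln|Z|\le B$ whose problems all satisfy $\epsilon_b(\mathcal H)\le\epsilon$.

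Throughout, $\Psi(x)=\exp(C\ln^{4/5}(2x))=x^{o(1)}$, where $C$ is a universal constant that may differ between statements.

## 3 Implementing a Pipeline

**Data splitting.** Give each step its own examples. For fixed $\alpha>\epsilon$ and $T\ge2$, this needs $\mathcal O(bT\log T)$ examples (Appendix A.4).

**Synthetic data.** A *synthesizer* is a randomized map, with finite range, from $Z^m$ to distributions on $Z$. It is used as follows.

> **Algorithm 1** Running a pipeline on synthetic data
>
> 1. Apply the synthesizer to the $m$ real examples to obtain a distribution $P$.
> 2. For $t=1,\dots,T$, form $\mathcal H_t$ and choose $h_t$ with $R(h_t,P)\le R^*(\mathcal H_t,P)+\delta$.
> 3. Return $h_1,\dots,h_T$.

The distribution $P$ cannot be accurate on all problems at once. It only has to be accurate on those that are selected after $P$ is seen. We call any randomized map from $P$ to a list $\mathcal H_1,\dots,\mathcal H_T$ a *selection rule*. Its coins are independent of everything else. For integers $n,b\ge1$, the quantity to be controlled is

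$$
\Delta_{n,b}=\max_{t\le T}\Big[R^*(\mathcal H_t,P)-R^*(\mathcal H_t,D)-n\,\epsilon_b(\mathcal H_t)\Big]_+ . \tag{3}
$$

A problem with one hypothesis has $\epsilon_b=0$. Listing the two such problems with losses $\ell(h,\cdot)$ and $1-\ell(h,\cdot)$ therefore gives $|R(h,D)-R(h,P)|\le\Delta_{n,b}$. So Eq. (3) controls generalization gaps as well as optimal risks.

## 4 Main Results

The upper bounds are proved in Appendix A and the lower bound in Appendix B.

### 4.1 Stability and Generalization of Synthetic Data

We first let $D$ be drawn from a known, finitely supported prior. The prior is removed in Theorem 3. A *fresh* example has law $D$ and is independent of everything else given $D$. Mutual information $I$ is measured in nats.

**Definition 1.** A finite random variable $U$, jointly distributed with $D$, is a *$(\rho,\xi)$-stable summary* if

$$
I(V;z\mid U)\le\rho\, I(V;D\mid U)+\xi
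$$

for a fresh example $z$ and every finite random variable $V$ generated from $(D,U)$.

The left side is the expected KL divergence of $\mathbb E[D\mid U,V]$ from $\mathbb E[D\mid U]$. Thus a short hint about $D$ cannot move the prediction much. A trained model need not be a short hint, but stability still controls every learnable problem.

**Theorem 1 (Generalization bound of a stable summary).** *Let $U$ be $(\rho,\xi)$-stable, let $P=\mathbb E[D\mid U]$, and suppose $\rho b\le1/2$. For every selection rule and every $n\ge1$,*

$$
\mathbb E\,\Delta_{n,b}\le\sqrt{\tfrac12(\rho b)^nB+\rho\ln(2T)+\xi}.
$$

The proof starts from $D$ and repeatedly replaces the current distribution by the posterior prediction given $b$ examples drawn from it. Each replacement raises the optimal risk by at most $\epsilon_b$. It also shrinks the divergence from $P$ by a factor $\rho b$, up to an additive term.

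The next result shows that stable summaries need few examples.

**Theorem 2 (Existence of stable summaries).** *For every finitely supported prior and all $\rho,\xi\in(0,1)$, a $(\rho,\xi)$-stable summary can be generated from at most $\rho^{-1}\Psi\big(B/(\rho\xi)\big)$ examples.*

With a known prior, one synthesizer therefore serves all selection rules. Without a prior, we let the synthesizer depend on the rule.

**Theorem 3 (Expectation bound for every distribution).** *Let $b,n,T\ge1$ be integers, let $\delta\in(0,1)$, and put*

$$
M=b\left(\frac{B}{\delta^2}\right)^{1/n}+\frac{\ln(2T)}{\delta^2}.
$$

*Suppose $m\ge M\,\Psi(MB)$.*

1. *For every selection rule there is a synthesizer using $m$ examples such that $\mathbb E\,\Delta_{n,b}\le\delta$ for every $D$.*
2. *Every $T$-step pipeline whose problems satisfy $\epsilon_b\le\epsilon$ has an implementation with $m$ examples and error $n\epsilon+3\delta$.*

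The dependence on the rule cannot be dropped. A rule with $D$ built into it could select the event on which $P$ and $D$ differ most.

### 4.2 Comparison with Data Splitting

Theorem 3 trades the error $n\epsilon$ against the factor $B^{1/n}$. This trade-off is unavoidable for every implementation, whether or not it uses synthetic data.

**Theorem 4 (Lower bound).** *Fix an integer $n\ge1$, a number $\epsilon>0$, and $0<\alpha<\min\{1,(n+1)\epsilon\}$. There is a constant $C'$ such that, for all $T\ge2$ and $b\ge C'\ln T$, some $T$-step pipeline has the following properties:*

- *its data space satisfies $\ln|Z|\le\ln b+C'T^n\ln T$;*
- *all of its problems satisfy $\epsilon_b\le\epsilon$;*
- *every implementation with error $\alpha$ uses at least $bT/(C'\ln T)$ examples.*

**Corollary 1 (Sample complexity of adaptive composition).** *Fix $0<\epsilon<\alpha<1$ with $\alpha/\epsilon$ not an integer. As $B\to\infty$ with $\ln^2B\le b\le B^{\mathcal O(1)}$ and $2\le T\le B^{\mathcal O(1)}$,*

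$$
m^*_{\epsilon,\alpha}(b,T,B)=b\cdot\min\left\{T,\;B^{1/\lfloor\alpha/\epsilon\rfloor}\right\}\cdot B^{o(1)}.
$$

Steps that return models thus behave differently from steps that return averages. Estimating $T$ adaptive averages to constant accuracy needs only $\tilde{\mathcal O}(\min\{\sqrt T,\sqrt B\})$ examples [5]. For learning problems, the cost can be nearly linear in both $T$ and $B$.

### 4.3 Comparison with CV

If the problems remain learnable at finer accuracies, we can take $n$ logarithmic in Theorem 3.

**Theorem 5 (Nearly nonadaptive rate).** *For every selection rule and every $m$, there is a synthesizer using $m$ examples such that, for every $D$,*

$$
\mathbb E\max_{t\le T}\left[R^*(\mathcal H_t,P)-R^*(\mathcal H_t,D)-\Psi(mB)\sqrt{\frac{v(\mathcal H_t)}m}\right]_+\le\Psi(mB)\sqrt{\frac{\ln(2T)}m}.
$$

*In particular, every $T$-step pipeline whose problems satisfy $v(\mathcal H)\le v$ has an implementation with error $\Psi(mB)\sqrt{(v+\ln(2T))/m}$.*

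For a bilevel program with losses in $[0,1]$, write

$$
R^{val}(\lambda,\theta,Q)=Q\ell(\lambda,\theta,\cdot),\qquad \mathcal E(\lambda,\theta,Q)=Q\varphi(\lambda,\theta,\cdot)-R^*(\mathcal H_\lambda,Q)
$$

for the validation risk and the inner excess risk under $Q$.

**Corollary 2 (Generalization in both levels).** *Suppose $v(\mathcal H_\lambda)\le v$ for each fixed $\lambda$. Consider any HO algorithm that reads $P$ and reports pairs $(\lambda_t,\theta_t)$ and functions $g_t:Z\to\mathbb R^d$ with $\|g_t(z)\|_2\le L$, for $t\le T$. Let $\zeta=\Psi(mB)\sqrt{\ln(2T)/m}$. There is a synthesizer using $m$ examples such that, for every $D$,*

$$
\begin{aligned}
\mathbb E\max_t\big|R^{val}(\lambda_t,\theta_t,D)-R^{val}(\lambda_t,\theta_t,P)\big|&\le\zeta,\\
\mathbb E\max_t\big[\mathcal E(\lambda_t,\theta_t,D)-\mathcal E(\lambda_t,\theta_t,P)\big]&\le\zeta+\Psi(mB)\sqrt{v/m},\\
\mathbb E\max_t\|Dg_t-Pg_t\|_2&\le L\zeta .
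\end{aligned}
$$

The first line is the CV bound of [1] up to the factor $\Psi(mB)$. The second says that the inner model generalizes nearly as if its hyperparameter had been fixed in advance. Both hold even if the algorithm solves the bilevel program on $P$ exactly, over an arbitrarily rich hyperparameter space.

The third line shows that UD makes real progress. Let $\hat\theta_K(\lambda)$ be the result of $K$ inner gradient steps on $P$. Suppose $\lambda\mapsto\ell(\lambda,\hat\theta_K(\lambda),z)$ is always $L$-Lipschitz and $\gamma$-smooth on $\mathbb R^d$, and let $g_t(z)$ be its gradient at $\lambda_t$. Put $F(\lambda)=R^{val}(\lambda,\hat\theta_K(\lambda),D)$. With the constant learning rate $1/\gamma$, the update $\lambda_{t+1}=\lambda_t-Pg_t/\gamma$ satisfies

$$
2\gamma\big(F(\lambda_{t+1})-F(\lambda_t)\big)\le-\|\nabla F(\lambda_t)\|^2+\|Pg_t-Dg_t\|^2 .
$$

Summing gives $\mathbb E\frac1T\sum_t\|\nabla F(\lambda_t)\|\le\sqrt{2\gamma/T}+L\zeta$. This is a stationarity guarantee, and its constants $L$ and $\gamma$ may depend on $K$.

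## 5 Related work

**Hyperparameter optimization.** Bao et al. [1] bound the generalization gap of UD through uniform stability. Wang et al. [2] prove stability lower bounds for gradient-based bilevel algorithms, and Zhang et al. [3] analyze stochastic bilevel methods. These works study particular algorithms on the raw data. We study the best possible use of the data.

**Adaptive data analysis.** Dwork et al. [4] and Bassily et al. [5] answer adaptive statistical queries through differential privacy. Gribelyuk et al. [6] recently reduced the sample size to $\tilde{\mathcal O}(\alpha^{-2}+\min\{\sqrt T/\alpha,\sqrt B/\alpha^2\})$.

The closest results on steps that return models are the minimization queries of [5] and the compression-based learners of [7]. They need private learners or compression schemes, and their sample sizes are polynomial in $T$ or in the dimension. Nissim et al. [8] show that post hoc generalization is not closed under composition.

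The lower bounds of [9, 10] use an analyst who knows $D$. Elder [11] and Nissim, Stemmer and Tsfadia [12] proposed removing this advantage, and Livni [13] raised the case of a fixed, known analyst. Our model follows theirs, with learning problems in place of statistical queries. Under public-key assumptions, [12] rules out efficient mechanisms for more than about $m^2$ queries even in this setting. An efficient general version of our synthesizer is therefore not to be expected.

**Stability and information.** Learnability in our general sense is studied in [14]. Definition 1 is an approximate strong data processing inequality [15]. Theorem 2 is in the spirit of the pinning lemma [16, 17], which reveals raw examples and needs a number of them polynomial in $B$.

Several tools in the proofs have earlier sources. Lemma 1 uses a penalized form of Wyner's common information [18] and an extremal argument like that of [19]. The chain in Theorem 1 resembles iterated learning [20], and charging for the selected index follows [5, 21]. The lower bound is built on the key distribution scheme of Blundo et al. [22].

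## 6 Conclusion

This paper determines, up to subpolynomial factors, how many examples an adaptive sequence of learning problems needs. When the steps are learnable only to a fixed accuracy, the answer is Eq. (1). When they have square-root rates, the whole sequence needs nearly the same data as one step. Every HO algorithm can then be given nearly the guarantee of CV.

Three questions remain. First, we do not know whether $\Psi$ can be replaced by a polylogarithmic factor. Our proof gives $\exp(\mathcal O(\ln^c x))$ for every $c>3/4$, with large constants. Second, Corollary 1 leaves out integer values of $\alpha/\epsilon$. Third, it would be useful to identify data models for which a stable summary can be computed efficiently.

## References

[1] F. Bao, G. Wu, C. Li, J. Zhu, B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. NeurIPS, 2021.

[2] R. Wang, C. Zheng, G. Wu, X. Min, X. Zhang, J. Zhou, C. Li. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. NeurIPS, 2024.

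[3] X. Zhang, H. Chen, B. Gu, T. Gong, F. Zheng. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. arXiv:2604.04090.

[4] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[5] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

[6] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

[7] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT, 2016.

[8] K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS, 2018.

[9] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

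[10] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[11] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

[12] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS, 2023.

[13] R. Livni. Making progress based on false discoveries. arXiv:2204.08809.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.

[15] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

[16] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

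[18] A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory, 1975.

[19] T. Tao. Szemerédi's regularity lemma revisited. Contributions to Discrete Mathematics, 2006.

[20] T. Griffiths, M. Kalish. Language evolution by iterated learning with Bayesian agents. Cognitive Science, 2007.

[21] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[22] C. Blundo, A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro, M. Yung. Perfectly-secure key distribution for dynamic conferences. CRYPTO, 1992.

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Fix a problem $\mathcal H$. Average the loss function returned by a nearly minimax learner over its coins, and pass to a limit in the compact set of maps $Z^b\to[0,1]^Z$. This gives a map $S\mapsto f_{\mathcal H,S}$ into the closed convex hull of the losses of $\mathcal H$. For every distribution $Q$ it satisfies

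$$
Qf_{\mathcal H,S}\ge R^*(\mathcal H,Q)\ \text{ for all } S,\qquad \mathbb E_{S\sim Q^b}\,Qf_{\mathcal H,S}\le R^*(\mathcal H,Q)+\epsilon_b(\mathcal H). \tag{4}
$$

Condition on the coins of the selection rule, so that the problems are functions of $U$. Add a problem $\mathcal H_0$ with one hypothesis of zero loss. Let $\tau\in\{0,\dots,T\}$ maximize the expression inside the brackets in Eq. (3), and write $\mathcal H=\mathcal H_\tau$. Then $\tau$ is a function of $(D,U)$, and

$$
\Delta_{n,b}=R^*(\mathcal H,P)-R^*(\mathcal H,D)-n\,\epsilon_b(\mathcal H).
$$

Put $S_0=D$. For $i\ge0$, let $Q_i=\mathbb E[D\mid U,\tau,S_i]$, and draw $S_{i+1}\sim Q_i^b$ with new randomness. Thus $Q_0=D$, and $S_{i+1}$ is independent of $D$ given $(U,\tau,S_i)$.

**The optimal risk grows slowly.** Let $f=f_{\mathcal H,S_{i+1}}$. Then

$$
\mathbb E\,R^*(\mathcal H,Q_{i+1})\le\mathbb E\,Q_{i+1}f=\mathbb E\,Df=\mathbb E\,Q_if\le\mathbb E\,R^*(\mathcal H,Q_i)+\mathbb E\,\epsilon_b(\mathcal H).
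$$

Both inequalities are Eq. (4). The first equality holds because $f$ is a function of $(U,\tau,S_{i+1})$. The second uses the conditional independence above. Hence

$$
\mathbb E\,R^*(\mathcal H,Q_n)\le\mathbb E\,R^*(\mathcal H,D)+n\,\mathbb E\,\epsilon_b(\mathcal H). \tag{5}
$$

**The divergence shrinks.** Let $u_i=I(\tau,S_i;z\mid U)=\mathbb E\,\mathrm{KL}(Q_i\|P)$, so $u_0\le B$. By the chain rule and data processing,

$$
\begin{aligned}
I(\tau,S_{i+1};D\mid U)&\le\ln(T+1)+I(S_{i+1};S_i\mid U,\tau)\\
&\le\ln(2T)+\mathbb E\,\mathrm{KL}(Q_i^b\|P^b)=\ln(2T)+bu_i .
\end{aligned}
$$

The second inequality bounds mutual information by the expected divergence from the reference law $P^b$. Stability with $V=(\tau,S_{i+1})$ gives $u_{i+1}\le\rho b\,u_i+\rho\ln(2T)+\xi$. Since $\rho b\le1/2$,

$$
u_n\le(\rho b)^nB+2\rho\ln(2T)+2\xi .
$$

Finally, $R^*(\mathcal H,\cdot)$ is $1$-Lipschitz in total variation. Eq. (5) and the inequalities of Pinsker and Jensen give

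$$
\mathbb E\,\Delta_{n,b}\le\mathbb E\,\mathrm{TV}(Q_n,P)\le\sqrt{u_n/2}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Decreasing $\rho$ by a factor of at most two, assume that $1/\rho$ is a power of two. Let $N_0$ be a sufficiently large universal integer, and set

$$
N=\max\left\{N_0,\left\lceil2\log_2\frac B{\rho\xi}\right\rceil\right\},\quad a=\left\lceil\sqrt{N\log_2N}\right\rceil,\quad c=\left\lceil\sqrt{Na}\right\rceil,\quad\kappa=2^{-a}.
$$

We enlarge $U$ in stages. In this subsection, all random variables are finite, and **all information quantities are conditional on the current $U$**.

A *statistic of cost $w$* is generated from $U$ and $w$ fresh examples by a randomized map. A *hint* is generated from $(D,U)$ by a randomized map. Every statistic is also a hint. Separately generated variables are independent given $(D,U)$.

For a fixed hint $V$ and a statistic $G$, write

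$$
f(G)=I(V;G),\qquad s(G)=I(G;D).
$$

Data processing gives

$$
f(G)\le s(G),\qquad f(G)\le I(V;D). \tag{6}
$$

The first lemma says that two copies of a statistic either carry nearly twice the information about $V$, or have a common part that retains some of it.

**Lemma 1.** *Let $G$ be a statistic of cost $w$ with $f(G)>0$, and let $G_1,G_2$ be separately generated copies of it. There is a statistic $G'$ of cost $2w$ satisfying one of the following:*

*(i) $f(G')\ge2e^{-2/N}f(G)$ and $s(G')\le2s(G)$;*

*(ii) $f(G')\ge f(G)/(4N)$ and $s(G')\le N\,I(G_1;G_2)$.*

*Proof.* Conditional independence gives $s(G_1,G_2)\le2s(G)$. So the pair satisfies (i) unless

$$
f(G_1,G_2)<2e^{-2/N}f(G), \tag{7}
$$

which we now assume. For $W$ generated from $(U,G_1,G_2)$, define

$$
\begin{aligned}
J(W)&=I(W;G_1)+I(W;G_2)-\left(1+\tfrac1N\right)I(W;G_1,G_2)\\
&=I(G_1;G_2)-I(G_1;G_2\mid W)-\tfrac1N I(W;G_1,G_2).
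\end{aligned}
$$

The supremum of $J$ is finite, and a constant $W$ has $J(W)=0$. Choose $W$ with $J(W)\ge0$ and $J(W)\ge\sup J-f(G)/(2N)$, and generate it with new randomness. The second expression for $J$ gives

$$
s(W)\le I(W;G_1,G_2)\le N\,I(G_1;G_2).
$$

The value of $J$ depends only on the conditional law of its argument given $(U,G_1,G_2)$. Therefore $J(W,V)\le\sup J$ as well. Subtracting $J(W)$ and using the chain rule,

$$
I(V;G_1\mid W)+I(V;G_2\mid W)\le\left(1+\tfrac1N\right)I(V;G_1,G_2\mid W)+\frac{f(G)}{2N}.
$$

Also $I(V;G_i\mid W)\ge f(G)-f(W)$, and $I(V;G_1,G_2\mid W)\le I(V;G_1,G_2,W)=f(G_1,G_2)$. Combine these with Eq. (7) and the bound $2(1+\frac1N)e^{-2/N}\le2e^{-1/N}\le2-\frac1N$. We obtain

$$
2f(G)-2f(W)\le\left(2-\tfrac1N\right)f(G)+\frac{f(G)}{2N}.
$$

So $G'=W$ satisfies (ii). $\blacksquare$

For fresh examples $z_{1:w}$, define the potential

$$
\Phi_U(w,\mu)=\sup_{\text{hints }V}\big[I(V;z_{1:w})-\mu\,I(V;D)\big]\in[0,wB].
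$$

Our goal is $\Phi_U(1,\rho)\le\xi$. If $G$ is a statistic and $V$ is a hint for $(U,G)$, then $(G,V)$ is a hint for $U$. The chain rule therefore gives

$$
\Phi_{(U,G)}(w,\mu)\le\Phi_U(w,\mu)-\big[I(G;z_{1:w})-\mu\,s(G)\big]. \tag{8}
$$

A hint may be impossible to generate from few examples. The next lemma replaces it by a statistic that reduces a related potential.

**Lemma 2.** *Let $\mu\in[2^{-N},1]$ be a power of two, let $r\ge2^{-N}wB$, and put $w'=2^{4a}w/\mu$. If $\Phi_U(w,\mu)>r$, there is a statistic $G$ of cost at most $w'$ with*

$$
I(G;z_{1:w'})-\kappa\,s(G)\ge2^{-5a}r .
$$

*Proof.* Let $G^0$ consist of $w$ fresh examples. Choose a hint $V$ with $f(G^0)>r+\mu I(V;D)$. Then $s(G^0)/f(G^0)\le wB/r\le2^N$.

Start from $G=G^0$. Stop if $I(G_1;G_2)\ge2\kappa\,s(G)$. Otherwise replace $G$ by the statistic of Lemma 1 and repeat. A step of type (i) multiplies $s/f$ by at most $e^{2/N}$. A step of type (ii) multiplies it by at most $8N^2\kappa\le2^{-a/2}$.

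Suppose we have made $p_1$ steps of type (i) and $p_2$ of type (ii), with $p_1+p_2\le2N$. By Eq. (6),

$$
1\le\frac{s(G)}{f(G)}\le2^Ne^4\,2^{-ap_2/2},\qquad \frac1\mu\ge\frac{f(G)}{f(G^0)}\ge2^{p_1}e^{-4}(4N)^{-p_2}.
$$

The first bound gives $p_2\le3N/a$. Since $a^2\ge N\log_2N$ and $N$ is large, it follows that $6+p_2\log_2(8N)\le4a$. The second bound then gives

$$
p_1+p_2\le\log_2(1/\mu)+6+p_2\log_2(8N)\le\log_2(1/\mu)+4a<2N .
$$

The process therefore stops before $2N$ steps. Its final statistic has cost $2^{p_1+p_2}w\le w'$. Steps of type (i) do not decrease $f$, so

$$
s(G)\ge f(G)\ge(4N)^{-p_2}r\ge2^{-4a}r .
$$

A copy of $G$ can be generated from $U$ and $z_{1:w'}$. By data processing and the stopping rule, $I(G;z_{1:w'})\ge I(G_1;G_2)\ge2\kappa\,s(G)$. Hence $I(G;z_{1:w'})-\kappa s(G)\ge\kappa s(G)\ge2^{-5a}r$. $\blacksquare$

*Proof of Theorem 2.* Let $k=\lceil N/c\rceil$, and define

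$$
(w_0,\mu_0)=(1,\rho),\qquad(w_{i+1},\mu_{i+1})=(2^{4a}w_i/\mu_i,\ \kappa),\qquad r_i=2^{ci}\xi .
$$

For large $N$ we have $a\le c$, $ak\le2c$ and $10c\le N/2$. So, for $i\le k$,

$$
w_i\le2^{5ai}/\rho\le2^{10c}/\rho,\qquad w_iB\le2^N\xi .
$$

Thus $(w_i,\mu_i,r_i)$ meets the parameter conditions of Lemma 2. Moreover, a constant $U$ satisfies $\Phi_U(w_k,\mu_k)\le w_kB\le r_k$.

Start from this $U$ and run phases $i=k-1,\dots,0$. Phase $i$ begins with $\Phi_U(w_{i+1},\kappa)\le r_{i+1}$. While $\Phi_U(w_i,\mu_i)>r_i$, generate the statistic of Lemma 2 from unused real examples and append it to $U$.

By Eq. (8), each addition lowers the nonnegative quantity $\Phi_U(w_{i+1},\kappa)$ by at least $2^{-5a}r_i$. The phase therefore ends after at most $2^{c+5a}$ additions, with $\Phi_U(w_i,\mu_i)\le r_i$. After phase $0$, the summary is $(\rho,\xi)$-stable.

Every decision above depends only on joint laws determined by the prior. So the construction is a fixed randomized map of the examples, and the number it uses is at most

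$$
k\,2^{c+5a}\,2^{10c}/\rho\le2^{17c}/\rho .
$$

Finally, $c=\mathcal O(N^{3/4}\log^{1/4}N)=\mathcal O(N^{4/5})$. $\blacksquare$

### A.3 Proof of Theorem 3

Take $\rho=1/(16M)$ and $\xi=\delta^2/16$. Then $\rho b\le\frac1{16}(\delta^2/B)^{1/n}\le\frac12$, and the bound in Theorem 1 is at most $\delta/2$. Since $\delta^{-2}\le2M$, Theorem 2 needs at most $16M\Psi(512M^2B)$ examples. This is at most $m$ after enlarging the constant in $\Psi$. Hence, for every finitely supported prior, some synthesizer has $\mathbb E\,\Delta_{n,b}\le\delta/2$ on average over the prior.

Fix the selection rule. For a synthesizer $\mathbf M$, let $\Gamma(\mathbf M,D)$ be the value of $\mathbb E\,\Delta_{n,b}$ under $D$. The quantity $\Delta_{n,b}$ lies in $[0,1]$ and is $1$-Lipschitz in $D$ in total variation. Also $\mathrm{TV}(D^m,D'^m)\le m\,\mathrm{TV}(D,D')$. So $\Gamma(\mathbf M,\cdot)$ is $(m+1)$-Lipschitz.

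Take a finite net of radius $\delta/(4(m+1))$ in the set of distributions on $Z$. Synthesizers can be mixed, so the vectors $(\Gamma(\mathbf M,D))_{D\in\text{net}}$ form a bounded convex set. By the minimax theorem, one synthesizer has $\Gamma\le3\delta/4$ on the whole net. It then has $\Gamma\le\delta$ everywhere, which proves part 1.

For part 2, let the selection rule run step 2 of Algorithm 1. It lists each $\mathcal H_t$ and each one-hypothesis problem with loss $1-\ell(h_t,\cdot)$. Doubling the list changes only the constant in $\Psi$. For every $t$,

$$
\begin{aligned}
R(h_t,D)&\le R(h_t,P)+\Delta_{n,b}\\
&\le R^*(\mathcal H_t,P)+\delta+\Delta_{n,b}\\
&\le R^*(\mathcal H_t,D)+n\epsilon+\delta+2\Delta_{n,b}.
\end{aligned}\tag{9}
$$

Take the maximum excess risk over $t$ and then expectations. $\blacksquare$

### A.4 Proof of Corollary 1

Let $n=\lfloor\alpha/\epsilon\rfloor$. Theorem 3 with $\delta=(\alpha-n\epsilon)/3$ gives $m^*\le bB^{1/n+o(1)}$.

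For data splitting, put $\delta=(\alpha-\epsilon)/4$ and use a learner with expected excess risk at most $\epsilon+\delta$. By Markov's inequality, one run has excess risk at most $\epsilon+2\delta$ with probability at least $\delta/(\epsilon+2\delta)$. At each step, make $\mathcal O(\log T)$ runs on fresh data and choose among them on $\mathcal O(\log T)$ further examples. By Hoeffding's inequality, the chosen hypothesis has excess risk at most $\epsilon+3\delta$ with probability at least $1-\delta/T$. The error is then at most $\alpha$, so $m^*=\mathcal O(bT\log T)$.

For the lower bound, apply Theorem 4 with $\min\{T,\lfloor(B/\ln^2B)^{1/n}\rfloor\}$ steps, and pad the pipeline with trivial problems. For large $B$, the condition on $b$ holds and $\ln|Z|\le B$. $\blacksquare$

### A.5 Proofs of Theorem 5 and Corollary 2

Let $M_0=m/\Psi(mB)$, with the constant of Theorem 3. If $M_0\le8\ln(2T)$, Theorem 5 is trivial after enlarging the constant. Otherwise take

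$$
b=\lfloor M_0/4\rfloor,\qquad\delta^2=2\ln(2T)/M_0,\qquad n=\lceil\log_2(B/\delta^2)\rceil\le1+\log_2(mB).
$$

Then $M\le2b+M_0/2\le M_0$, so Theorem 3 applies. Moreover, $n\epsilon_b(\mathcal H)\le n\sqrt{8v(\mathcal H)/M_0}$. Enlarging the constant in $\Psi$ gives both claims of Theorem 5, the second through Eq. (9).

For Corollary 2, write $\ell_t=\ell(\lambda_t,\theta_t,\cdot)$ and $\varphi_t=\varphi(\lambda_t,\theta_t,\cdot)$. For each $t$, list five problems:

- the three one-hypothesis problems with losses $\ell_t$, $1-\ell_t$ and $1-\varphi_t$;
- the inner problem $\mathcal H_{\lambda_t}$;
- the problem $\mathcal G_t$ with losses $z\mapsto\frac12+\frac1{4L}\langle y,g_t(z)-Pg_t\rangle$, for $\|y\|_2\le1$.

The first three have $v=0$. The mean of $b$ independent vectors of norm at most $L$ has expected error at most $L/\sqrt b$, so empirical risk minimization gives $v(\mathcal G_t)\le1$. Also,

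$$
R^*(\mathcal G_t,P)-R^*(\mathcal G_t,D)=\frac{\|Dg_t-Pg_t\|_2}{4L},
$$

$$
\mathcal E(\lambda_t,\theta_t,D)-\mathcal E(\lambda_t,\theta_t,P)=(D\varphi_t-P\varphi_t)+R^*(\mathcal H_{\lambda_t},P)-R^*(\mathcal H_{\lambda_t},D).
$$

Theorem 5 for these $5T$ problems gives all three bounds, with constants absorbed in $\Psi$. $\blacksquare$

## B A Worst Case: Proof of Theorem 4

**Parameters.** Choose $\epsilon_0<\epsilon$ with $\alpha<(n+1)\epsilon_0\le1$, and choose $\delta>0$ with $(n+1)\epsilon_0(1-2\delta)>\alpha$. Let $q$ be a prime between $(n+2)T/\delta$ and twice that number. Choose an integer $r=\mathcal O(\ln T)$ with

$$
\frac1r+\sqrt{\frac{\ln(1+rq^n)}{2r}}\le\epsilon-\epsilon_0, \tag{10}
$$

and put $J=\lfloor b/(2r)\rfloor$. For large enough $C'$, we have $J\ge1$ and hence $J\ge b/(4r)$.

**Data space.** Let $\mathcal P_k$ be the space of symmetric polynomials over $\mathbb F_q$ in $k$ variables, of degree at most $T$ in each. Set $Z=[J]\times\mathbb F_q\times\mathcal P_n$. Then

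$$
\ln|Z|\le\ln b+\big(1+(T+1)^n\big)\ln q,
$$

which gives the first property.

**Pipeline.** The state consists of sets $E_1,\dots,E_J\subseteq\mathbb F_q$, initially empty. A hypothesis makes one *claim* for each $j\in[J]$. A claim of *order* $k\in\{0,\dots,n\}$ is a pair $(y,G)$ with $y\in(\mathbb F_q\setminus E_j)^k$ and $G\in\mathcal P_{n+1-k}$.

An example $(j,x,g)$ *confirms* the claim for $j$ if $x\in E_j$, or if $g(y,\cdot)=G(x,\cdot)$ as polynomials in $n-k$ variables. Its loss is $k\epsilon_0$ if it confirms the claim, and $(n+1)\epsilon_0$ otherwise. After each step, the pipeline adds the coordinates of the claimed tuple $y$ to $E_j$, for every $j$. Thus $|E_j|\le nT$.

**Every problem is learnable.** Fix any state and any distribution $D$ on $Z$. The learner builds candidate claims from its first $Jr$ examples. For each $j$, the candidates are:

- the *default* claim, of order $0$ with $G=0$;
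- the claim $\big((y,x),\,g(y,\cdot)\big)$, for each observed $(j,x,g)$ with $x\notin E_j$ and each tuple $y$ over $\mathbb F_q\setminus E_j$ of length less than $n$.

It then minimizes the empirical risk on the next $Jr$ examples, over all hypotheses made of candidate claims.

Let an optimal hypothesis make the claim $(y,G)$ of order $k$ for $j$. Let $A_j$ be the set of examples $(j,x,g)$ that confirm it and have $x\notin E_j$, and put $p_j=D(A_j)$. The default claim has a larger loss only on $A_j$. The difference there is at most $1$, and at most $\epsilon_0$ if $k=n$.

Suppose $k<n$ and the first $Jr$ examples include some $(j,x,g)\in A_j$. Every $(j,x',g')\in A_j$ then satisfies

$$
g'(y,x,\cdot)=G(x',x,\cdot)=G(x,x',\cdot)=g(y,x',\cdot).
$$

So it confirms the candidate $\big((y,x),g(y,\cdot)\big)$, which has order $k+1$. The loss of this candidate exceeds that of the optimal claim by at most $\epsilon_0$ on every example with index $j$.

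The best candidate hypothesis therefore has expected excess risk at most

$$
\epsilon_0+\sum_jp_j(1-p_j)^{Jr}\le\epsilon_0+\frac1r .
$$

Each example creates at most $q^n$ candidates. By the AM–GM inequality, there are at most $(1+rq^n)^J$ candidate hypotheses. By Hoeffding's maximal inequality, empirical risk minimization adds at most $\sqrt{\ln(1+rq^n)/(2r)}$ in expectation. Eq. (10) now gives $\epsilon_b\le\epsilon$, the second property.

**The pipeline needs many examples.** Draw $F_1,\dots,F_J$ independently and uniformly from $\mathcal P_{n+1}$. Let $D$ be the law of $(j,x,F_j(x,\cdot))$ for uniform $j$ and $x$. At every step, the claims $G=F_j$ of order $0$ have zero risk.

Consider an implementation with $m\le\delta JT$ examples. Condition on its sample and its coins, which fixes the run. Let $X_j$ be the set of values $x$ observed with index $j$. Call a pair $(t,j)$ *covered* if $|X_j|>T$, or if the tuple claimed for $j$ at step $t$ has a coordinate in $X_j$.

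Tuples claimed for $j$ at different steps have no coordinate in common. So at most $|X_j|$ pairs with index $j$ are covered, and at most $m$ pairs in total.

Fix an uncovered pair with claim $(y,G)$, and define

$$
\Pi(x_0,\dots,x_n)=\prod_{i=0}^n\ \prod_{u\in X_j}(x_i-u)\in\mathcal P_{n+1}.
$$

Adding a multiple of $\Pi$ to $F_j$ does not change the sample. The conditional law of $F_j$ is therefore invariant under such additions.

For $x\notin X_j$, the polynomial $\Pi(x,y,\cdot)$ is nonzero. Hence $F_j(x,y,\cdot)=G(x,\cdot)$ has conditional probability at most $1/q$. A fresh example with index $j$ thus confirms the claim with conditional probability at most

$$
\frac{|X_j|+|E_j|+1}{q}\le\frac{(n+2)T}q\le\delta .
$$

Averaging over $t$, $j$ and the polynomials gives

$$
\mathbb E\,\frac1T\sum_{t=1}^T\big[R(h_t,D)-R^*(\mathcal H_t,D)\big]\ge(n+1)\epsilon_0\left(1-\frac m{JT}\right)(1-\delta)>\alpha .
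$$

So the implementation fails for some fixed $D$. Error $\alpha$ therefore requires $m>\delta JT\ge\delta bT/(4r)$, which is the third property. $\blacksquare$
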